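\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\IGW}{\mathrm{IGW}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\operatorname{ex}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\Large\textbf{Hardness of Alignment\\ Between Translates of a Gaussian Measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

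\begin{abstract}
Gaussian models are used in optimal transport and Gromov--Wasserstein alignment because they lead to explicit formulae. For the inner product Gromov--Wasserstein (IGW) distance, a formula is known when one of the two Gaussians is centered. The general case has been reduced to a nonconvex problem over orthogonal matrices. We show that this problem is intractable even when the two measures are translates of a single Gaussian with condition number at most two. First, computing the distance is NP-hard. Second, under the exponential time hypothesis, accuracy $\eps$ cannot be reached in time polynomial in the input length times $\exp(O(\log^{2-\delta}(1/\eps)))$, for any $\delta>0$. Third, with no complexity assumption, exact semidefinite representations of the problem in dimension $d$ require size $2^{d^{\Omega(1)}}$. The computational lower bounds extend to IGW barycenters and multimarginal IGW. All of these results follow from a universality theorem: the alignment of two Gaussian translates can reproduce any quadratic minimization problem over bounded integers to any accuracy.
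\end{abstract}

\section{Introduction}

Optimal transport (OT) and Gromov--Wasserstein (GW) alignment are standard tools for comparing datasets that are modeled as probability distributions. Both are expensive in general, so one often fits a Gaussian to each dataset and compares the fits. For OT this removes the difficulty. The squared 2-Wasserstein distance between Gaussians is the squared distance between the means plus an explicit function of the covariances \cite{givens}.

The variant of GW best suited to Gaussians is the \emph{inner product Gromov--Wasserstein (IGW) distance}, because it always has a Gaussian optimal coupling. Between centered Gaussians it equals the Euclidean distance between the ordered covariance spectra \cite{delon}. However, IGW depends on the origin, and the means cannot be split off. Dandapanthula et al.~\cite{source} reduced the uncentered case to a maximization over orthogonal matrices. They solved it under an alignment condition on the means, and in general gave analytic bounds and a local search method.

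Their objective is a sum of two terms. Von Neumann's trace inequality maximizes the first, and the Cauchy--Schwarz inequality maximizes the second. It is therefore natural to look for a formula, an exact convex relaxation, or at least an efficient algorithm for the sum. We prove lower bounds against all three. They hold already for the pair
\[
\Normal(m_1,\Sigma),\qquad \Normal(m_2,\Sigma),
\]
whose 2-Wasserstein distance is simply $\norm{m_1-m_2}$.

\subsection{Contributions}

We first show that computing the IGW distance between two translates of a well-conditioned Gaussian is NP-hard (Theorem~\ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, there is thus no analog of the Bures--Wasserstein formula that can be evaluated in polynomial time. The difficulty persists at inverse-polynomial accuracy: under the exponential time hypothesis, there is no fully polynomial approximation scheme. Both statements carry over to the barycenter and multimarginal problems (Corollary~\ref{cor:bary}), which have closed forms in the centered case \cite{source}.

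Next, we prove unconditionally that the alignment problem has no exact semidefinite representation of polynomial size, even when only one of the means varies (Theorem~\ref{thm:sdp}). By contrast, Gaussian OT and Gaussian multimarginal OT are semidefinite programs of polynomial size \cite{source}.

The main work is the universality theorem behind these statements (Theorem~\ref{thm:univ}). An instance consists only of $d$ eigenvalues and two vectors, so it has no evident place to store a graph. We show that small groups of eigenvalues act as spins on a line with an inverse-square interaction. We then show that this one interaction can be made to simulate any weighted graph.

\subsection{Related Work}

\paragraph{GW Alignment Between Gaussians.} Delon et al.~\cite{delon} obtained the centered IGW formula, and Le et al.~\cite{le} treated its entropic version. The closest work is Dandapanthula et al.~\cite{source}, whose variational formula is our starting point. They also exhibit a suboptimal local maximum in the plane, which shows that local search can fail but does not bound the complexity of the problem. For GW with squared distances, Huang et al.~\cite{huang} proved that Gaussian couplings are generally suboptimal. The obstruction studied here lies within the class of Gaussian couplings.

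\paragraph{Hardness of GW.} NP-hardness of GW between finitely supported measures is treated by Kravtsova~\cite{kravtsova}, Breitung et al.~\cite{breitung} and Soh~\cite{soh}. There the difficulty is encoded in the pairwise distances between atoms, and these results do not apply to Gaussian marginals.

\paragraph{Optimization over Orthogonal Matrices.} General quadratic optimization under orthogonality constraints is NP-hard \cite{nemirovski}, and so is orthogonal trace optimization with nonsymmetric coefficients \cite{nonsym}. For symmetric $A$ and $B$, maximizing $\tr(AUBU^\intercal)$ has a spectral solution and an exact semidefinite relaxation \cite{aw}. Our results show that adding a linear term of rank one destroys this tractability, even when $A=B$.

\paragraph{Simulation by Spin Systems.} We borrow several ideas. Creating interactions through second-order perturbation theory is the principle behind the gadgets of Kempe et al.~\cite{kkr}. Universality of spin models was studied by De las Cuevas and Cubitt~\cite{cuevas}. Storing an integer as the position of a domain wall appears in Chancellor~\cite{chancellor}. Links between inverse-square matrices and Lagrange interpolation are classical \cite{calogero}. Grouping Boolean variables into a small constraint system with a large alphabet follows Marx~\cite{marx}.

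\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $S_N=\{-N,\dots,N\}$. The orthogonal group is $\mathrm O(d)$, and $[A,B]=AB-BA$. An unmarked norm is Euclidean for vectors and Frobenius for matrices. Constants in exponents $O(1)$ are absolute.

\section{Background}

\paragraph{IGW between translates.} For measures with finite second moments,
\[
\IGW(\mu_1,\mu_2)^2=\inf_{\pi}\int\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2\,d\pi(x,y)\,d\pi(x',y'),
\]
where $\pi$ ranges over couplings of $\mu_1$ and $\mu_2$. This distance satisfies the triangle inequality \cite{zhang}. For $\mu_i=\Normal(m_i,\Sigma)$ on $\R^d$, Theorem~3.1 of \cite{source} states that
\begin{equation}\label{eq:igw}
\IGW(\mu_1,\mu_2)^2=\Xi-2\gamma(\Sigma,m_1,m_2),
\end{equation}
where $\Xi=2\tr(\Sigma^2)+2m_1^\intercal\Sigma m_1+2m_2^\intercal\Sigma m_2+(\norm{m_1}^2-\norm{m_2}^2)^2$ and
\[
\gamma(\Sigma,m_1,m_2)=\max_{U\in \mathrm O(d)}\big\{\tr(\Sigma U\Sigma U^\intercal)+2m_1^\intercal\Sigma^{1/2}U\Sigma^{1/2}m_2\big\}.
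\]
Equivalently,
\begin{equation}\label{eq:comm}
\gamma(\Sigma,m_1,m_2)=\tr(\Sigma^2)-\min_{U\in \mathrm O(d)}\Big\{\tfrac12\norm{[\Sigma,U]}^2-2m_1^\intercal\Sigma^{1/2}U\Sigma^{1/2}m_2\Big\}.
\end{equation}
We call $(\Sigma,m_1,m_2)$ \emph{normalized} if $\Sigma$ is diagonal with entries in $[1,2]$ and $\norm{m_1},\norm{m_2}\le1$. Taking $U=I$ shows that $\IGW\le5$ for normalized instances.

\paragraph{Computational model.} Inputs are rational numbers written in binary. By the sparsification lemma \cite{ipz}, the \emph{exponential time hypothesis} (ETH) implies that satisfiability of 3-CNF formulae with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$. We call a construction \emph{efficient} if, for rational input, its output can be computed to $b$ binary places in time polynomial in $b$, the input length and the number of output entries.

\paragraph{Semidefinite representations.} A convex function has a \emph{semidefinite representation of size $r$} if its epigraph is a linear image of an affine slice of the cone of $r\times r$ positive semidefinite (psd) matrices. The \emph{psd rank} of a nonnegative matrix is the least $r$ for which its entries can be written as $\tr(A_iB_j)$ with psd $r\times r$ matrices $A_i,B_j$. We use three facts.
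\begin{enumerate}
\item[(F1)] Given a representation of size $r$, take finitely many points of the epigraph and finitely many affine functions that are nonnegative on it. The matrix of their values has psd rank at most $r+1$. This is the factorization argument of Gouveia et al.~\cite{gpt}: after passing to the smallest face of the cone that contains the slice, strong duality writes each such function as $X\mapsto\tr(BX)+c$ with $B\succeq0$ and $c\ge0$.
\item[(F2)] The matrices of a given format with psd rank at most $r$ form a closed set \cite{fawzi}.
\item[(F3)] The facet--vertex slack matrix of $\mathrm{COR}_k=\operatorname{conv}\{(z_iz_j)_{i\le j}:z\in\{0,1\}^k\}$ has psd rank $2^{\Omega(k^{2/13})}$ \cite{lrs}.
\end{enumerate}

\section{IGW Alignment Between Translates of a Gaussian}

Our first result gives the computational lower bounds.

\begin{theorem}[Hardness of Gaussian IGW]\label{thm:hard}
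Consider rational normalized instances $(\Sigma,m_1,m_2)$, with the dimension part of the input, and let $\mu_i=\Normal(m_i,\Sigma)$.
\begin{enumerate}
\item[(i)] Given also a rational $\tau$, it is NP-hard to decide whether $\IGW(\mu_1,\mu_2)^2\le\tau$.
\item[(ii)] Assume ETH and fix $\delta\in(0,1]$. No algorithm computes $\IGW(\mu_1,\mu_2)$ to additive error $\eps$ in time
\[
(\text{input length})^{O(1)}\cdot\exp\big(O(\log^{2-\delta}(1/\eps))\big).
\]
The same holds for relative error $\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The case $\delta=1$ of (ii) excludes running times polynomial in the input length and $1/\eps$. The cost of a Gaussian coupling is explicit, so the same bound applies to finding a nearly optimal Gaussian coupling. Part (i) uses exponentially small gaps. Neither part excludes efficient approximation to a fixed accuracy, so there is no conflict with the narrow numerical brackets reported in \cite{source}.
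\end{remark}

The only part of \eqref{eq:igw} that is not explicit is $\gamma$. As a maximum of affine functions of $m_1$, it is convex in $m_1$. The next result shows that no small semidefinite program describes it.

\begin{theorem}[No small semidefinite representation]\label{thm:sdp}
There is a constant $c>0$ such that, for infinitely many $d$, the following holds for some diagonal $\Sigma\in\R^{d\times d}$ with $I\preceq\Sigma\preceq2I$ and some $m_2\in\R^d$. Every semidefinite representation of $m_1\mapsto\gamma(\Sigma,m_1,m_2)$ has size at least $2^{cd^{1/26}}$.
\end{theorem}

The representation in this theorem may depend arbitrarily on $\Sigma$ and $m_2$, and it need not be efficiently computable. We also obtain lower bounds for the two aggregation problems of \cite{source}. The barycenter problem minimizes the average squared IGW distance to the inputs over measures on $\ell^2$. The multimarginal problem minimizes the sum of the pairwise squared distortions over joint couplings.

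\begin{corollary}[Barycenter and multimarginal IGW]\label{cor:bary}
Both parts of Theorem~\ref{thm:hard} hold for the optimal value of the IGW barycenter problem with two equally weighted translates of a Gaussian. They also hold for the optimal value of multimarginal IGW between $p$ translates, for every fixed $p\ge2$.
\end{corollary}

All proofs are in Appendix~\ref{app:proofs}. They rest on the construction of the next section.

\section{Universality of Gaussian Alignment}

Fix integers $N\ge1$ and $M,R\ge2$, and a simple graph $([n],E)$ with $n,|E|\le M$ and edge weights $J_{KL}\in[-R,R]$. Set $J_{KL}=0$ on non-edges. For a \emph{table} $g=(g_K(s))_{K\in[n],\,s\in S_N}$ with entries in $[-R,R]$, define
\begin{equation}\label{eq:F}
F_g(s)=\sum_{K<L}J_{KL}\,s_Ks_L+\sum_{K=1}^ng_K(s_K),\qquad s\in S_N^n.
\end{equation}

\begin{theorem}[Universality]\label{thm:univ}
Let $\eps\in(0,1]$ and $d=204Nn(100M+1)$. One can efficiently construct $\Sigma\in\R^{d\times d}$, $m_2\in\R^d$, a number $1\le\alpha\le(M^MNR/\eps)^{O(1)}$, and affine maps $g\mapsto m_1(g)$ and $g\mapsto\beta(g)$ with the following property. For every table $g$, the instance $(\Sigma,m_1(g),m_2)$ is normalized and
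\[
\big|\beta(g)-\alpha\,\gamma(\Sigma,m_1(g),m_2)-\min F_g\big|\le\eps.
\]
\end{theorem}

Two features of this statement are used later. The exponent of $N$ in the bound on $\alpha$ does not grow with the graph, which gives Theorem~\ref{thm:hard}(ii). The dimension does not depend on $\eps$, which gives Theorem~\ref{thm:sdp}. The proof passes through the following one-dimensional models.

\begin{definition}[Inverse-square chains]
A \emph{chain of height $R$} consists of $n\le R$ positions $x_k\in[-R,R]$ at mutual distance at least $1/R$, charges $c_k\in[-R,R]$, and an alphabet. For a table $g$ with entries in $[-R,R]$, the energy of a configuration $s$ over this alphabet is
\[
H_g(s)=\sum_{k\ne l}\frac{c_kc_l\,s_ks_l}{(x_k-x_l)^2}+\sum_kg_k(s_k).
\]
It is an \emph{integer chain} if the alphabet is $S_N$ with $N\le R$. It is an \emph{Ising chain} if the alphabet is $\{\pm1\}$ and all $c_k\ge1/R$.
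\end{definition}

In the three propositions below, $\eps\in(0,1]$, the constructions are efficient, and the estimates hold for every table $g$.

\subsection{From Gaussians to Spins}

\begin{proposition}[Gaussians simulate Ising chains]\label{prop:gauss}
For an Ising chain of height $R$ with $n$ sites, there are $\Sigma$ and $m_2$ in dimension $51n$, a number $1\le\alpha\le(R/\eps)^{O(1)}$, and affine maps $m_1(g)$ and $\beta(g)$ such that $(\Sigma,m_1(g),m_2)$ is normalized and
\[
|\beta(g)-\alpha\,\gamma(\Sigma,m_1(g),m_2)-\min H_g|\le\eps.
\]
\end{proposition}

Each spin is a group of $51$ equally spaced eigenvalues of $\Sigma$. Within the group, $m_1$ points along the lowest eigenvector and $m_2$ along the highest. As the means grow, the optimal alignment of the group jumps, and at the jump it has two optimal states. Small rotations between different groups couple these states with a strength proportional to the inverse square of the eigenvalue gap.

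\subsection{From Spins to Arbitrary Graphs}

\begin{proposition}[Ising chains simulate integer chains]\label{prop:wall}
For an integer chain $H$ of height $R$ with $n$ sites and alphabet $S_N$, there are an Ising chain $H'$ of height $(R/\eps)^{O(1)}$ with $4Nn$ sites and an affine map $g\mapsto g'$ between tables such that $|\min H'_{g'}-\min H_g|\le\eps$.
\end{proposition}

\begin{proposition}[Integer chains simulate graphs]\label{prop:graph}
For $F_g$ as in \eqref{eq:F}, there are an integer chain $H$ with $n(100M+1)$ sites and alphabet $S_N$, a number $\alpha\ge1$, and an affine map $g\mapsto g'$ between tables such that $|\alpha\min H_{g'}-\min F_g|\le\eps$. Both $\alpha$ and the height of $H$ are at most $(M^MNR/\eps)^{O(1)}$.
\end{proposition}

The obstacle in Proposition~\ref{prop:graph} is that all sites of a chain interact, and nearby sites interact most. We represent each variable by a cluster whose charges are alternating binomial coefficients. An interpolation identity forces all sites of such a cluster to take the same value. The cluster then acts as a high-order finite difference, so it has almost no effect on the other clusters. Small changes to the charges create the desired edges one at a time.

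\section{Conclusion}

Allowing nonzero means turns Gaussian IGW alignment from an eigenvalue computation into a problem that can encode any bounded quadratic integer program, even when the covariances agree. This explains why the general formula of \cite{source} contains an optimization problem. We have not determined whether the exponent $2$ in Theorem~\ref{thm:hard}(ii) is optimal, or whether $\gamma$ always has a semidefinite representation of some finite size. It would also be useful to find conditions on the data under which alignment is provably easy.

\appendix
\section{Proofs of Main Results}\label{app:proofs}

We first deduce the lower bounds from Theorem~\ref{thm:univ}. We then prove that theorem and the three propositions on which it depends.

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose that $J$ and $g$ are integral, so that $\min F_g$ is an integer. Apply Theorem~\ref{thm:univ} with error $1/8$. On normalized instances, $\Xi$ and $\gamma$ are $d^{O(1)}$-Lipschitz functions of the entries. We may therefore round all data to $O(\log(d\alpha))$ binary places, keeping the instance normalized. By \eqref{eq:igw}, we obtain a rational instance and rational numbers $\alpha,\beta'$ with
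\begin{equation}\label{eq:reduction}
\Big|\beta'+\frac\alpha2\IGW(\mu_1,\mu_2)^2-\min F_g\Big|\le\frac14,\qquad \log\alpha=O\big(M\log M+\log(NR)\big).
\end{equation}

\begin{proof}[Proof of (i)]
Given a graph, take $N=1$, $R=2$, $g=0$ and $J_{KL}=1$ on edges. The function $F_0$ is affine in each variable, so its minimum is attained on $\{\pm1\}^n$. The minimum equals $|E|$ minus twice the size of a maximum cut. Thus \eqref{eq:reduction} is a polynomial-time reduction from Max-Cut.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a 3-CNF formula. After repeating clauses, we may assume that it has $k^2$ clauses with $k\ge2$. Divide its literal occurrences into $k$ blocks, each holding the $3k$ occurrences of $k$ clauses. Fix a total order on the occurrences in which those of each Boolean variable are consecutive.

Batcher's sorting network on $k$ inputs has $O(k\log^2k)$ comparators. Replace each comparator by the operation that takes two blocks and returns their $3k$ smallest and their $3k$ largest elements. The resulting network sorts all occurrences \cite[Section~5.3.4, Exercise~38]{knuth}. The contents of all intermediate blocks depend only on the formula.

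Let $B=2^{3k}$. For each initial, intermediate or final block, introduce a variable in $\{0,\dots,B-1\}$ that assigns a truth value to the Boolean variable at each of its occurrences. Impose three kinds of constraints:
\begin{itemize}
\item each initial block satisfies its clauses;
\item each comparator preserves the value attached to each occurrence;
\item within any two consecutive final blocks, occurrences of the same variable have equal values.
\end{itemize}
There are $O(k\log^2k)$ constraints, each on at most four variables. They can all be met if and only if the formula is satisfiable.

For a constraint on $z_1,\dots,z_a$, introduce a new variable $y$. Its allowed values are the numbers $\sum_iB^{i-1}z_i$ that come from satisfying tuples. Let all variables range over $S_N$ with $N=B^4$. Let $F$ be the sum of $(y-\sum_iB^{i-1}z_i)^2$ over all constraints, plus the number of variables that lie outside their allowed sets. Then $\min F=0$ if the formula is satisfiable, and $\min F\ge1$ otherwise. Expanding the squares puts $F$ in the form \eqref{eq:F}, with $M=O(k\log^2k)$ and $N,R=2^{O(k)}$.

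The instance in \eqref{eq:reduction} is constructed in time $2^{O(k)}$, and $\log\alpha=O(k\log^3k)$. Since $\IGW\le5$, an estimate of $\IGW$ with additive or relative error $\eps=1/(1000\alpha)$ determines $\min F$. An algorithm as in (ii) would therefore decide satisfiability in time
\[
2^{O(k)}\exp\big(O((k\log^3k)^{2-\delta})\big)=2^{o(k^2)},
\]
contrary to ETH.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}

Fix $k\ge2$ and use variables $y_{ij}\in S_1$ for $1\le i\le j\le k$. Following Rosenberg~\cite{rosenberg}, set
\[
P(y)=\sum_{i<j}\big(y_{ii}y_{jj}-2y_{ij}(y_{ii}+y_{jj})+3y_{ij}\big)+4k^2\sum_{i\le j}\mathbf 1\{y_{ij}=-1\}.
\]
This function vanishes at the vertices of $\mathrm{COR}_k$ and is at least $1$ at all other configurations. Hence, on the ball $\norm u_1\le1/2$,
\[
-\min_y\{P(y)-\langle u,y\rangle\}=G(u)\coloneqq\max_{y\in\mathrm{COR}_k}\langle u,y\rangle.
\]
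The function being minimized has the form \eqref{eq:F}, with $M=2k^2$, $R=5k^2$ and a table that is affine in $u$. Theorem~\ref{thm:univ} gives a dimension $d=\Theta(k^4)$ and, for each $\eps$, a function
\[
G_\eps(u)=\alpha_\eps\,\gamma(\Sigma_\eps,m_{1,\eps}(u),m_{2,\eps})-\beta_\eps(u)
\]
that is within $\eps$ of $G$ on the ball. Here $m_{1,\eps}$ and $\beta_\eps$ are affine.

Suppose that $\gamma(\Sigma_\eps,\cdot,m_{2,\eps})$ has a representation of size at most $r$ for every $\eps$. For each facet $f$ of $\mathrm{COR}_k$, choose an outer normal $u_f$ in the ball. For each vertex $y$, choose an interior point $u_y$ of the ball near which $G=\langle\cdot,y\rangle$. An affine minorant of $\gamma(\Sigma_\eps,\cdot,m_{2,\eps})$ that is exact at $m_{1,\eps}(u_y)$ induces an affine minorant $\ell_{y,\eps}$ of $G_\eps$ that is exact at $u_y$. Uniform convergence near $u_y$ forces $\ell_{y,\eps}\to\langle\cdot,y\rangle$ as $\eps\to0$.

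By (F1), the matrix with entries $G_\eps(u_f)-\ell_{y,\eps}(u_f)$ has psd rank at most $r+1$. It converges to the slack matrix, whose entries are $G(u_f)-\langle u_f,y\rangle$. By (F2) and (F3), $r+1\ge2^{\Omega(k^{2/13})}=2^{\Omega(d^{1/26})}$. \qed

\subsection{Proof of Corollary~\ref{cor:bary}}

By the triangle inequality, the barycenter value is at least $\IGW(\mu_1,\mu_2)^2/4$. If $(X,Y)$ is an optimal coupling, the law of $(X,Y)/\sqrt2$ is within $\IGW(\mu_1,\mu_2)/2$ of both inputs, so equality holds. For the multimarginal problem, take $\mu_2=\dots=\mu_p$. Its value is $(p-1)\IGW(\mu_1,\mu_2)^2$, attained by $(X,Y,\dots,Y)$. In both cases \eqref{eq:reduction} applies after multiplying $\alpha$ by a constant. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}

Apply Proposition~\ref{prop:graph} with error $\eps/3$, and let $\alpha_1$ be its scaling factor. Then apply Propositions~\ref{prop:wall} and~\ref{prop:gauss} in turn, each with error $\eps/(3\alpha_1)$. The affine maps compose, the scaling factors multiply, and the total error is at most $\eps$. All heights and scaling factors are $(M^MNR/\eps)^{O(1)}$. The dimension is $51\cdot4N\cdot n(100M+1)$. \qed

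\subsection{Proof of Proposition~\ref{prop:gauss}}

Index the coordinates of $\R^{51}$ by $0,\dots,50$, and let $A_0=\operatorname{diag}(0,\frac1{50},\dots,1)$. For $U\in \mathrm O(51)$ and $t\in\R$, define
\[
\ell(U)=\tfrac12\norm{[A_0,U]}^2,\qquad s(U)=U_{0,50},\qquad h(t)=\min_{U}\{\ell(U)-2t\,s(U)\}.
\]

\begin{lemma}[A block with two states]\label{lem:block}
There is $t_0\ne0$ with the following properties. Let $\ex(U)=\ell(U)-2t_0s(U)-h(t_0)$, and let $s_-$ and $s_+$ be the least and greatest values of $s$ on the zero set of $\ex$. Then $s_-<s_+$, and for some constants $C,\theta>0$,
\begin{equation}\label{eq:loj}
\operatorname{dist}\big(s(U),[s_-,s_+]\big)\le C\ex(U)^\theta\qquad\text{for all }U\in\mathrm O(51).
\end{equation}
The numbers $t_0$, $h(t_0)$ and $s_\pm$ are algebraic.
\end{lemma}

\begin{proof}
Let $D=A_0-UA_0U^\intercal$, $v=Ue_{50}$ and $s=s(U)=e_0^\intercal v$. Then $D$ is symmetric, $\norm D^2=2\ell(U)$ and $e_0^\intercal Dv=-s$. The symmetric part of $e_0v^\intercal$ has squared norm $(1+s^2)/2$. By Cauchy--Schwarz,
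\[
\ell(U)\ge\frac{s^2}{1+s^2}.
\]
In particular, $\ell(U)\ge16/41>0.39$ whenever $s(U)=4/5$.

The cyclic shift $e_0\mapsto e_1\mapsto\dots\mapsto e_{50}\mapsto e_0$ has $(s,\ell)=(1,0.51)$. A rotation in the plane of $e_0$ and $e_{50}$ gives $(s,\ell)=(0.3,0.09)$. The average of these two pairs with weights $5/7$ and $2/7$ is $(0.8,0.39)$. Hence, for every $t$, no minimizer of $\ell-2ts$ has $s=4/5$.

The concave function $h(t)+\frac85t$ tends to $-\infty$ as $|t|\to\infty$, since $s=\pm1$ are feasible. Let $t_0$ maximize it. By Danskin's theorem, the left and right derivatives of $h$ at $t_0$ are $-2s_-$ and $-2s_+$. Thus $s_-\le4/5\le s_+$, and both inequalities are strict by the previous paragraph. At $t=0$ every minimizer is diagonal and has $s=0$, so $t_0\ne0$.

By the Tarski--Seidenberg theorem, $h$ is semialgebraic over $\mathbb Q$. It therefore has finitely many points of nondifferentiability. These points, and the values and one-sided derivatives of $h$ at them, are algebraic. Finally, the \L ojasiewicz inequality \cite[Corollary~2.6.7]{bcr} states that $|f_1|\le C|f_2|^\theta$ for continuous semialgebraic functions on a compact semialgebraic set whenever $f_1$ vanishes on the zero set of $f_2$. This gives \eqref{eq:loj}.
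\end{proof}

We now prove the proposition. In this proof, $O(\cdot)$ hides factors $R^{O(1)}$, uniformly in $g$. The parameter $\eta>0$ is smaller than $R^{-C'}$ for a sufficiently large absolute constant $C'$.

\paragraph{The instance.} Put $\bar s=(s_++s_-)/2$ and $\varsigma=(s_+-s_-)/2$, and define
\begin{equation}\label{eq:tau}
\tau_k=t_0^2\Big(\bar s\sum_{l\ne k}\frac{c_l}{(x_k-x_l)^2}-\varsigma\,\frac{g_k(1)-g_k(-1)}{4c_k}\Big),\qquad t_k=t_0+\eta^2\tau_k\qquad(k\in[n]).
\end{equation}
On $\R^{51n}$, let $X=\bigoplus_kx_kI$ and
\[
A=X+\eta\bigoplus_k\sqrt{c_k}\,A_0,\qquad a=\eta\bigoplus_k\sqrt{c_k}\,t_ke_0,\qquad b=\eta\bigoplus_k\sqrt{c_k}\,e_{50}.
\]
Set
\[
\Sigma=I+\frac{A+RI}{3R},\qquad m_1=\frac{\Sigma^{-1/2}a}{3R},\qquad m_2=\frac{\Sigma^{-1/2}b}{3R}.
\]
This instance is normalized. Only $m_1$ depends on $g$, and it does so affinely. By \eqref{eq:comm},
\begin{equation}\label{eq:energy}
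9R^2\big(\tr(\Sigma^2)-\gamma\big)=\min_U\cE(U),\qquad \cE(U)\coloneqq\tfrac12\norm{[A,U]}^2-2a^\intercal Ub.
\end{equation}

\paragraph{Minimizers are nearly block diagonal.} Let $U$ minimize $\cE$. From $\cE(U)\le\cE(I)=0$ we get $\norm{[A,U]}=O(\eta)$, and hence $\norm{[X,U]}=O(\eta)$. The off-diagonal blocks of $U$ are therefore $O(\eta)$. Replacing the diagonal blocks by their polar factors shows that $U$ is within $O(\eta)$ of the subgroup $\mathrm O(51)^n$. A shortest geodesic from this subgroup to $U$ leaves it orthogonally. Thus $U=e^ZV$, where $V=\bigoplus_kV_k$ is orthogonal, $Z$ is skew-symmetric with zero diagonal blocks, and $\norm Z=O(\eta)$.

\paragraph{Second-order expansion.} For any $V$ and $Z$ of this form, write $A'=VAV^\intercal$ and $b'=Vb$. Then
\[
\cE(e^ZV)=\tr(A^2)-\tr(Ae^ZA'e^{-Z})-2a^\intercal e^Zb'.
\]
Expand in $Z$. The term $\tr(A[Z,A'])=\tr([A',A]Z)$ vanishes, because $[A',A]$ is block diagonal. Both $A$ and $A'$ equal $X+O(\eta)$. We obtain
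\begin{equation}\label{eq:expand}
\cE(e^ZV)=\cE(V)+\sum_{k<l}\Big((x_k-x_l)^2\norm{Z_{kl}}^2-2\langle Z_{kl},G_{kl}\rangle\Big)+O\big(\eta\norm Z^2+\norm Z^3\big),
\end{equation}
where $G_{kl}=a_k(b'_l)^\intercal-b'_ka_l^\intercal=O(\eta^2)$.

At a minimizer, $\cE(e^ZV)\le\cE(V)$, so \eqref{eq:expand} improves the bound on $Z$ to $\norm Z=O(\eta^2)$. Conversely, for each $V$ the sum in \eqref{eq:expand} is minimized at $Z_{kl}=G_{kl}/(x_k-x_l)^2$, which is also $O(\eta^2)$. In both cases the remainder is $O(\eta^5)$. Hence
\[
\min\cE=\min_V\Big\{\cE(V)-\sum_{k<l}\frac{\norm{G_{kl}}^2}{(x_k-x_l)^2}\Big\}+O(\eta^5).
\]
With $s_k=s(V_k)$, direct computation gives
\begin{align*}
\cE(V)&=\eta^2\sum_kc_k\big(h(t_0)+\ex(V_k)-2\eta^2\tau_ks_k\big),\\
\norm{G_{kl}}^2&=\eta^4c_kc_l\big(t_k^2+t_l^2-2t_kt_ls_ks_l\big)=2\eta^4t_0^2c_kc_l(1-s_ks_l)+O(\eta^6).
\end{align*}
Consequently,
\begin{equation}\label{eq:effective}
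\eta^{-4}\Big(\min\cE-\eta^2h(t_0)\sum_kc_k\Big)=\min_V\Big\{\eta^{-2}\sum_kc_k\ex(V_k)+\Phi(s)\Big\}+O(\eta),
\end{equation}
where
\[
\Phi(s)=t_0^2\sum_{k\ne l}\frac{c_kc_l(s_ks_l-1)}{(x_k-x_l)^2}-2\sum_kc_k\tau_ks_k.
\]

\paragraph{Reduction to two states.} The function $\Phi$ and its gradient are $O(1)$ on $[-1,1]^n$. A minimizer on the right of \eqref{eq:effective} therefore has $\ex(V_k)=O(\eta^2)$ for all $k$. By \eqref{eq:loj}, its vector $s$ is within $O(\eta^{2\theta})$ of the box $[s_-,s_+]^n$. Since $\Phi$ is affine in each variable, its minimum over the box is attained at a corner. Every corner is realized by some $V$ with all $\ex(V_k)=0$. The right side of \eqref{eq:effective} thus equals
\[
\min_{\sigma\in\{\pm1\}^n}\Phi(\bar s\mathbf 1+\varsigma\sigma)+O\big(\eta^{\min(1,2\theta)}\big).
\]
By \eqref{eq:tau}, the difference $\Phi(\bar s\mathbf 1+\varsigma\sigma)-t_0^2\varsigma^2H_g(\sigma)$ does not depend on $\sigma$ and is affine in $g$. Together with \eqref{eq:energy}, this proves the claim with $\alpha=9R^2/(t_0\varsigma\eta^2)^2$ and $\eta=(\eps/R)^{C''}$ for a large absolute integer $C''$. The construction uses only arithmetic, square roots and the fixed algebraic numbers of Lemma~\ref{lem:block}, so it is efficient. \qed

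\subsection{Proof of Proposition~\ref{prop:wall}}

For $\sigma\in\{\pm1\}^{4N}$, put $\omega_j=(-1)^j\sigma_j$ for $j\in[4N]$. Extend this by $\omega_j=1$ for $j\le0$ and $\omega_j=-1$ for $j>4N$. Let $u_j(\sigma)=(\omega_j-\omega_{j+1})/2$, which is an affine function of $\sigma$. For $0\le i\le4N$, let $\sigma^{(i)}$ be the configuration in which $\omega_j=1$ exactly for $j\le i$. Then $u_j(\sigma^{(i)})=\mathbf 1\{j=i\}$.

\begin{lemma}[Domain walls]\label{lem:wall}
There is a function $W$ on $\{\pm1\}^{4N}$ that vanishes at every $\sigma^{(i)}$ and is at least $1$ elsewhere, such that $W(\sigma)-\sum_{j\ne j'}\sigma_j\sigma_{j'}/(j-j')^2$ is affine with explicit rational coefficients of size $O(N^2)$.
\end{lemma}

\begin{proof}
Let $n_r$ count the $j\in\mathbb Z$ with $\omega_j\ne\omega_{j+r}$, and define
\[
W=4\sum_{r\ge1}\frac{(-1)^{r+1}}{r^2}(n_r-r).
\]
The sum is finite, since $n_r=r$ for $r\ge4N$. Writing $n_r=\sum_j(1-\omega_j\omega_{j+r})/2$ shows that $W$ has the stated form. At $\sigma^{(i)}$ we have $n_r=r$ for all $r$, so $W=0$.

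In general, $n_r=\sum_j(u_j+\dots+u_{j+r-1})^2$. With $\hat u(\vartheta)=\sum_ju_je^{\mathrm ij\vartheta}$, Parseval's identity gives
\[
n_r-r=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u(\vartheta)|^2-1}{1-\cos\vartheta}\,(1-\cos r\vartheta)\,d\vartheta.
\]
The fraction is bounded, because $|\hat u|^2$ is an even trigonometric polynomial with value $1$ at $0$. Moreover, $4\sum_{r\ge1}(-1)^{r+1}r^{-2}(1-\cos r\vartheta)=\vartheta^2$, uniformly on $[-\pi,\pi]$. On this interval, $2\le\vartheta^2/(1-\cos\vartheta)\le\pi^2/2$. Therefore
\[
W=\frac1{2\pi}\int_{-\pi}^\pi\big(|\hat u|^2-1\big)\frac{\vartheta^2}{1-\cos\vartheta}\,d\vartheta\ge2\sum_ju_j^2-\frac{\pi^2}2.
\]
The number $\sum_ju_j^2$ of sign changes of $\omega$ is odd. If $\sigma$ is not one of the $\sigma^{(i)}$, it is at least three, and $W\ge6-\pi^2/2>1$.
\end{proof}

Let $w=200R^4$ and $0<\rho\le1/(8R^2)$. Replace site $k$ of the integer chain by $4N$ spins $\sigma_k=(\sigma_{kj})_{j\in[4N]}$, with positions $x_k+\rho j$ and positive charges $q_{kj}=w+(-1)^jc_k/4$. For $s\in S_N$, the total charge in configuration $\sigma^{(2N+2s)}$ is
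\begin{equation}\label{eq:charge}
\sum_jq_{kj}\,\sigma^{(2N+2s)}_j=w\sum_{j=1}^{4N}(-1)^j\omega_j+\frac{c_k}4\sum_{j=1}^{4N}\omega_j=c_ks.
\end{equation}
Define
\begin{align*}
\psi_k(\sigma)&=\sum_{j\ne j'}\frac{(q_{kj}q_{kj'}-w^2)\,\sigma_j\sigma_{j'}}{(j-j')^2},\\
P_k(\sigma)&=w^2W(\sigma)+\psi_k(\sigma)+\sum_{i=0}^{4N}\big(\mathbf 1\{i\text{ odd}\}-\psi_k(\sigma^{(i)})\big)u_i(\sigma).
\end{align*}
Then $\rho^{-2}P_k$ is the interaction within cluster $k$ plus an affine function. We have $P_k(\sigma^{(i)})=\mathbf 1\{i\text{ odd}\}$. Since $|\psi_k|\le16wR^3$, all other configurations satisfy $P_k\ge w^2-101wR^4\ge1$. Hence the zeros of $P_k$ are exactly the configurations in \eqref{eq:charge}, and $P_k\ge1$ elsewhere.

The function
\[
\rho^{-2}\sum_kP_k(\sigma_k)+\sum_{k\ne l}\sum_{j,j'}\frac{q_{kj}q_{lj'}\,\sigma_{kj}\sigma_{lj'}}{(x_k-x_l+\rho(j-j'))^2}+\sum_k\sum_{s\in S_N}g_k(s)\,u_{2N+2s}(\sigma_k)
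\]
is the energy $H'_{g'}$ of an Ising chain of height $(R/\rho)^{O(1)}$, with $g'$ affine in $g$. Its last two terms are bounded by $R^{O(1)}$, uniformly in $\rho$. Take $\rho=\eps R^{-C}$ with $C$ a large absolute integer. Then every minimizer has $\sigma_k=\sigma^{(2N+2s_k)}$ for some $s\in S_N^n$. Deleting $\rho(j-j')$ from the denominators changes the energy by at most $\rho R^{O(1)}\le\eps$. After this change, \eqref{eq:charge} shows that the energy of every such configuration is exactly $H_g(s)$. \qed

\subsection{Proof of Proposition~\ref{prop:graph}}

Let $p=100M$ and $\kappa_j=(-1)^j\binom pj$ for $0\le j\le p$. For $c,v\in\R^{p+1}$, define
\[
Q_c(v)=-\sum_{i<j}\frac{c_ic_j}{(i-j)^2}(v_i-v_j)^2,\qquad \Delta(v)=\sum_j|\kappa_j|\,|v_j-v_{p/2}|.
\]
Up to terms that involve a single site, $Q_c(v)$ is the interaction energy of the charges $c$ placed at consecutive integers.

\begin{lemma}[Binomial clusters are rigid]\label{lem:lock}
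If $\norm{c-\kappa}_\infty\le2^{-p}/(48p^8)$, then $Q_c(v)\ge\Delta(v)^2/(8p^7)$ for all $v$.
\end{lemma}

\begin{proof}
Let $f$ be the polynomial of degree at most $p$ with $f(j)=v_j$. The polynomial $\big((f(x)-f(y))/(x-y)\big)^2$ has total degree at most $2p-2$. Each of its monomials therefore has degree less than $p$ in one of the variables. Since $\sum_j\kappa_jj^r=0$ for $r<p$, summing this polynomial over the points $(i,j)$ with weights $\kappa_i\kappa_j$ gives zero. Separating the diagonal terms yields
\[
Q_\kappa(v)=\frac12\sum_j\kappa_j^2f'(j)^2.
\]
In particular, $\Gamma\coloneqq\sum_j|\kappa_jf'(j)|$ satisfies $\Gamma^2\le2(p+1)Q_\kappa(v)$.

For $0\le i<p$, the $j$th Lagrange basis polynomial for the nodes $0,\dots,p$ is bounded in absolute value on $[i,i+1]$ by
\[
|\kappa_j|\,\frac{(i+1)!\,(p-i)!}{p!}=\frac{(p+1)|\kappa_j|}{|\kappa_i|+|\kappa_{i+1}|}.
\]
Interpolating $f'$ and integrating gives $|v_{i+1}-v_i|\le(p+1)\Gamma/(|\kappa_i|+|\kappa_{i+1}|)$. The binomial coefficients increase toward the middle, so $|\kappa_j||v_j-v_{p/2}|\le p(p+1)\Gamma/2$. Summing over $j\ne p/2$ and squaring, we get
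\[
\Delta(v)^2\le\tfrac12p^4(p+1)^3Q_\kappa(v)\le4p^7Q_\kappa(v).
\]
Finally, $|v_i-v_j|\le\Delta(v)$ and $\sum_{i<j}(i-j)^{-2}\le2p$. Hence
\[
|Q_c(v)-Q_\kappa(v)|\le6p\,2^p\norm{c-\kappa}_\infty\Delta(v)^2\le\Delta(v)^2/(8p^7).\qedhere
\]
\end{proof}

\paragraph{Positions.} Set
\[
D=\max\big\{p^{20},\lceil(NR/\eps)^{1/M}\rceil\big\},\qquad T=D^M.
\]
Each of $N$, $R$, $1/\eps$, $2^p$ and $p^{20}$ is at most $T$, and $T\le(2p^{20})^MNR/\eps$. Cluster $K\in[n]$ consists of the sites $x_{Kj}=KD+j$ for $0\le j\le p$. All distances between sites are at most $D^2$, and distances between different clusters are at least $D/2$. For vectors $\xi$ and $\zeta$ on different clusters $K$ and $L$, write
\[
\cI(\xi,\zeta)=\sum_{i,j}\frac{\xi_i\zeta_j}{(x_{Ki}-x_{Lj})^2},\qquad\text{so that}\qquad|\cI(\xi,\zeta)|\le4D^{-2}\norm\xi_1\norm\zeta_1.
\]
A $p$th finite difference with unit step is bounded by the supremum of the $p$th derivative. Therefore
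\begin{equation}\label{eq:far}
|\cI(\kappa,\zeta)|\le(p+1)!\,(2/D)^{p+2}\norm\zeta_1\le(p^2/D)^p\norm\zeta_1\le T^{-90}\norm\zeta_1.
\end{equation}

\paragraph{A lower bound on the interaction.} For $K\ne L$, let $B$ be the $8M\times4M$ matrix of $\cI$ between the first $8M$ sites of $K$ and the first $4M$ sites of $L$. We claim that
\begin{equation}\label{eq:sigma}
\norm{B\zeta}\ge T^{-32}\norm\zeta.
\end{equation}
Write $\sum_j\zeta_j(y-x_{Lj})^{-2}=P(y)/\Omega(y)^2$, where $\Omega(y)=\prod_{j<4M}(y-x_{Lj})$ and $\deg P<8M$. At the $8M$ sites of $K$ we have $|P|\le D^{16M}\norm{B\zeta}$. These sites are distinct integers, so Lagrange interpolation gives $|P(x_{Lj})|\le8M\,D^{32M-2}\norm{B\zeta}$. Since $|\zeta_j|=|P(x_{Lj})|/\Omega'(x_{Lj})^2\le|P(x_{Lj})|$ and $16M^{3/2}\le D^2$, the claim follows.

\paragraph{One pair of vectors for each edge.} For each edge $e=\{K,L\}$ with $K<L$, we construct a vector $\xi_e$ on the first $8M$ sites of $K$ and a vector $\zeta_e$ on the first $4M$ sites of $L$. They will have norm at most one and satisfy:
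\begin{enumerate}
\item[(a)] $|\cI(\xi_e,\zeta_e)|\ge T^{-33}$;
\item[(b)] two vectors that belong to different edges and lie on different clusters have $|\cI|\le T^{-50}$.
\end{enumerate}

Treat the edges in turn. Let $\Pi_K$ be the orthogonal projection of $\R^{8M}$ onto the vectors that have zero interaction with all earlier vectors outside cluster $K$. Define $\Pi_L$ on $\R^{4M}$ in the same way. There are fewer than $2M$ earlier vectors. The conditions $\Pi_L\zeta=\zeta$ and $\Pi_KB\zeta=B\zeta$ thus amount to fewer than $4M$ linear equations, and they have a nonzero solution. By \eqref{eq:sigma}, the operator norm of $\Pi_KB\Pi_L$ is at least $T^{-32}$. Some entry $(i,j)$ of this matrix therefore has absolute value at least $T^{-32}/(8M)$.

Obtain $\xi_e$ and $\zeta_e$ from the $i$th column of $\Pi_K$ and the $j$th column of $\Pi_L$, by rounding each coordinate toward zero to a multiple of $T^{-51}$. Rounding one vector changes its interaction with any of the others by at most $(8M)^2T^{-51}\le T^{-50}$. This gives (a) and (b). The rounding also keeps the bit lengths from growing, so all projections can be computed exactly in polynomial time.

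\paragraph{Charges.} On cluster $K$, define
\[
\chi_K=\sum_{e=\{K,L\},\,K<L}\xi_e+\sum_{e=\{L,K\},\,L<K}\frac{T^{-34}J_{LK}}{\cI(\xi_e,\zeta_e)}\,\zeta_e,\qquad c_K=\kappa+T^{-3}\chi_K.
\]
By (a), the coefficients have absolute value at most one, so $\norm{\chi_K}_1\le8M^2\le p^2$. Hence Lemma~\ref{lem:lock} applies to $c_K$. By (b), $|\cI(\chi_K,\chi_L)-T^{-34}J_{KL}|\le M^2T^{-50}$. Combining these bounds with \eqref{eq:far} gives
\begin{equation}\label{eq:coupling}
|T^{40}\cI(c_K,c_L)-J_{KL}|\le T^{-15},\qquad|\cI(c_K,\zeta)|\le T^{-3}\norm\zeta_1
\end{equation}
for all $L\ne K$ and every vector $\zeta$ on cluster $L$.

\paragraph{The minimum energy.} For $v=(v_K)_{K\in[n]}$ with $v_K\in S_N^{p+1}$, let $c_Kv_K$ denote the entrywise product, and set
\[
H_{g'}(v)=\sum_KQ_{c_K}(v_K)+\sum_{K\ne L}\cI(c_Kv_K,c_Lv_L)+2T^{-40}\sum_Kg_K(v_{K,p/2}).
\]
This is the energy of an integer chain of height $T^{O(1)}$, with a table $g'$ that is affine in $g$.

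Given $v$, let $s_K=v_{K,p/2}$ and $\Delta_K=\Delta(v_K)$. Let $\bar v$ be the configuration that equals $s_K$ on all of cluster $K$. Then $c_Kv_K=s_Kc_K+r_K$ with $\norm{r_K}_1\le2\Delta_K$. Each $\Delta_K$ is a nonnegative integer, so $\Delta_K\le\Delta_K^2$. By Lemma~\ref{lem:lock} and \eqref{eq:coupling},
\begin{align*}
H_{g'}(v)-H_{g'}(\bar v)&\ge\frac1{8p^7}\sum_K\Delta_K^2-4nNT^{-3}\sum_K\Delta_K-16D^{-2}\Big(\sum_K\Delta_K\Big)^2\\
&\ge\Big(\frac1{8p^7}-\frac2D\Big)\sum_K\Delta_K^2\ \ge\ 0.
\end{align*}
The minimum is therefore attained at a configuration that is constant on each cluster. For every such configuration, \eqref{eq:coupling} gives
\[
\big|\tfrac12T^{40}H_{g'}(\bar v)-F_g(s)\big|\le n^2N^2T^{-15}\le\eps.
\]
This proves the proposition with $\alpha=T^{40}/2$. \qed

\end{document}
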